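\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\Lm}{\mathcal L}
\newcommand{\Rk}{\mathcal R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hs}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Minimax Rate of Distributionally Faithful Imputation\\ in Energy Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imputations are increasingly judged by the energy distance between the completed table and the true distribution. Existing nonparametric guarantees rely on complete rows, which are exponentially rare when each entry is observed independently with probability $p$. We study what can be achieved without them, for an arbitrary distribution on $[-1,1]^d$. When the missing rate $1-p$ is below an absolute constant, energy distance $\varepsilon$ can be reached from $\tilde O(d^3\varepsilon^{-\log_2(1+1/p)})$ rows, and no bound polynomial in $d$ has a smaller exponent. For every $p>0$, $\tilde O(d\,\varepsilon^{-\max\{2,1/p\}})$ rows suffice, and an exponent of at least $1/p-1$ is necessary. We also prove that the masked Kullback--Leibler risk controls the joint energy distance, with a dimension-free constant and the optimal H\"older exponent $\min\{1,p/(1-p)\}$.
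\end{abstract}

\tableofcontents

\section{Introduction}

A table with one hundred columns, in which each entry is lost with probability $0.2$, has about one complete row in five billion. Whoever imputes such a table has to learn a joint distribution without ever seeing a draw from it.

Basteri, Ciliberto and Rudi \cite{BCR26} approach this task by matching the observed marginals in Kullback--Leibler divergence, and they evaluate the result in energy distance. To pass from the marginals to the joint law, their analysis divides by the probability of a complete row. They point out that this probability can be exponentially small, and they leave open both how to avoid it and which rates are minimax optimal. For the joint KL divergence the loss is unavoidable without structural assumptions.

We show that for the energy distance no such assumption is needed. With complete data the optimal error is of order $1/N$. With missing data the exponential constant can be traded for a smaller power of $N$, and for small missing rates we find that power exactly. If each entry is observed with probability $p$, the minimax error is
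\[
  N^{-1/\log_2(1+1/p)}
\]
up to factors polynomial in $d$, as soon as $d$ exceeds about $\log_2N$.

\paragraph{Contributions.}
(1) We prove this rate for all missing rates below an absolute constant, which we do not compute. (2) For every other missing rate we give polynomial upper and lower bounds. Their exponents do not coincide, but their ratio tends to one as $p\to0$. (3) We bound the joint energy distance by the masked KL risk with a constant independent of $d$, and determine the best exponent for every $p$. It changes form when half of the entries are missing. None of these results assumes smoothness, low rank or the existence of a density.

\section{Related Work}

\emph{Distributional imputation} was developed in \cite{MJBC20,NSJ26}. Nonparametric rates are proved in \cite{BCR26} and, for data missing at random, in \cite{CN26,ZHKN26}. They concern smooth densities and stronger losses than ours, and their bounds on the joint law deteriorate with the probability of a complete row. Guarantees without complete rows are known for \emph{means and regressions} \cite{LW12,CKK26}. Identifiability is known for \emph{structured models}, such as low-rank tensors \cite{KSF18} and causal factorisations \cite{HBF26}. For complete data, minimax estimation of kernel means is treated in \cite{TSM17}.

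The closest work technically is \emph{lossy population recovery} \cite{DRWY12,MS13,PSW17,DOS20}. There one estimates a law on $\{0,1\}^d$ within $\delta$ in $\ell_\infty$. Polyanskiy, Suresh and Wu \cite{PSW17} show that this takes $\delta^{-2\max\{1,(1-p)/p\}}$ samples, up to logarithms. Our Theorems~\ref{thm:joint} and~\ref{thm:lower}(ii) adapt their three-lines argument and their extremal function. Our bounded estimator \eqref{eq:bounded} is the kernel version of the one in \cite{DRWY12}. In that problem, erasures leave the parametric rate intact for all $p\ge1/2$. In ours, every positive missing rate changes the exponent.

The proof of the exact rate uses augmented inverse probability weighting \cite{RRZ94}, interpolation of analytic families \cite{Ste56}, and the information chain rule in the manner of \cite{YB99}. Exponents fixed by a two-point extremal case also appear in Samorodnitsky's inequalities for erasures \cite{Sam20}. Our difficulty is that Gaussian features overlap, so the problem does not separate into the estimation of individual probabilities.

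\section{Problem Formulation}

\paragraph{Notation.}
Let $D=[-1,1]^d$, with the normalised norm $|x|=\|x\|_2/\sqrt d$. The marginal of $P$ on $S\subseteq[d]$ is $P_S$. The kernel $k_\eta(x,w)=e^{-\eta|x-w|^2}=\prod_jk_j(x_j,w_j)$ has feature map $\phi=\bigotimes_j\phi_j$ with values in a Hilbert space $\Hs$. We write $f(w)=\langle f,\phi(w)\rangle$, $\phi_P=\int\phi\,dP$ and $\MMD_\eta(P,Q)=\|\phi_P-\phi_Q\|$. Unless stated otherwise, constants $c,C>0$ depend only on $p$. We take $N\ge2$.

\paragraph{Missing--data mechanism.}
Rows $X_1,\dots,X_N$ are drawn independently from an unknown law $P$ on $D$. Each entry is observed with probability $p\in(0,1)$, independently of everything else, and is otherwise replaced by $*$. The masked rows are $Y_1,\dots,Y_N$. Put
\[
 q=1-p,\qquad r=q/p,\qquad \mu(S)=p^{|S|}q^{d-|S|}.
\]

\paragraph{Learning goal.}
The energy distance \cite{SR17} is
\begin{equation}\label{eq:energy}
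 \En(P,Q)=-\iint|x-w|\,d(P-Q)(x)\,d(P-Q)(w)
 =\frac1{2\sqrt\pi}\int_0^\infty\MMD_\eta^2(P,Q)\,\frac{d\eta}{\eta^{3/2}}.
\end{equation}
The second equality follows from $\int_0^\infty(1-e^{-\eta a^2})\eta^{-3/2}d\eta=2\sqrt\pi\,a$ for $a\ge0$. Thus $\En$ is a squared Hilbert norm of $P-Q$. It is at most $4$, and its expectation between $P$ and the empirical law of $J$ complete rows is at most $2/J$.

An imputation keeps the observed entries and fills in the others. Writing $\hat P$ for the empirical law of the completed table, we define
\[
 \Rk(N,d)=\inf_{\text{imputations}}\ \sup_P\ \E\,\En(\hat P,P).
\]
The \emph{optimal exponent} $\theta^\star(p)$ is the supremum of the $\theta$ for which there is a $C$ with $\Rk(N,d)\le Cd^CN^{-\theta}$ for all $N,d$.

\paragraph{Identifiability.}
The masked risk of \cite{BCR26} is $\Lm(P,Q)=\sum_S\mu(S)\KL(P_S\|Q_S)$. It satisfies $\KL(P\|Q)\le p^{-d}\Lm(P,Q)$. Equality holds whenever $P$ and $Q$ share all their proper marginals, so a better constant requires a different loss.

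\section{Algorithm}

Let $\X\subset D$ be the grid with $N+1$ equally spaced values per coordinate, endpoints included. Then $\log|\X|=d\log(N+1)$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Minimax imputation}
\begin{enumerate}
\item Round a copy of the observed entries to the grid.
\item Apply to it an estimator $\hat Q$ that minimises $\max_P\E\,\En(\hat Q,P)$, where $P$ and the values of $\hat Q$ are laws on $\X$.
\item Among the completions of the original table by grid values, return one whose empirical law is closest to $\hat Q$ in $\En$.
\end{enumerate}
\end{minipage}}
\end{center}

To analyse step 2, let $P$ be a random law on $\X$, drawn from a prior, and put $\bar P_n=\E[P\mid Y_1,\dots,Y_n]$. Let $\mathcal B$ be the supremum over priors of $\E\,\En(\bar P_N,P)$.

\begin{lemma}\label{lem:bayes}
For every law on $D$, the algorithm has risk at most $C(\mathcal B+1/N)$.
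\end{lemma}
\begin{proof}
The estimators in step 2 form a compact convex subset of a Euclidean space, and the risk is continuous and convex on it. By the minimax theorem the optimal value is the largest Bayes risk. This is $\mathcal B$, because the posterior mean is optimal for a squared Hilbert loss.

Rounding moves a point by at most $1/N$, so by convexity it moves a law by at most $2/N$ in $\En$. Let $\tilde P$ be the completion by the rounded true entries. Then $\E\,\En(\tilde P,P)\le C/N$, and step 3 gives $\En(\hat P,P)^{1/2}\le\En(\tilde P,P)^{1/2}+2\En(\hat Q,P)^{1/2}$.
\end{proof}

\section{Theoretical Guarantees}

\noindent\textbf{Proof roadmap.}
We first compare the energy distance with the masked risk. We then construct an estimator for a single coordinate and tensorise it into a decomposition of the Gaussian kernel. These results bound the learning error, which we finally match with lower bounds.

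\subsection{From the marginals to the joint law}

\begin{theorem}[Masked Pinsker inequality]\label{thm:joint}
Let $\kappa=\min\{1,p/q\}$. For all $d$, all $\eta>0$ and all laws $P,Q$ on $D$,
\[
 \MMD_\eta^2(P,Q)\le4\,\Lm(P,Q)^\kappa,\qquad
 \En(P,Q)\le19\,p^{-1/2}\,\Lm(P,Q)^\kappa .
\]
\end{theorem}
The proof is in Appendix~\ref{app:joint}. If at most half of the entries are missing, any bound on the masked risk, including that of \cite{BCR26}, is therefore a bound on the joint energy distance up to an absolute constant.

\subsection{A good estimator in one dimension}

Take a finite set of real numbers with the kernel $k(x,w)=e^{-(x-w)^2}$. Other precisions are obtained by rescaling the set. Let $X$ have an arbitrary law on this set, and let $Y$ be its masked version.

We call $\gamma\in(0,1/2]$ \emph{attainable} if, for every such set and law, there are vectors $t_\zeta(y)$ in the complexified feature space with the following properties. They are entire in $\zeta\in\mathbb C$, have norm at most $C$ for $|\re\zeta|\le1$, and satisfy, for all $x,y,w$,
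\begin{align}
 p\,t_0(x)+q\,t_0(*)&=\phi(x),\tag{U}\label{U}\\
 \E\|t_\zeta(Y)\|^2&\le1&&\text{if }\re\zeta=-\gamma/2,\tag{a}\label{a}\\
 \E|t_\zeta(Y)(w)|^2&\le1&&\text{if }\re\zeta=(1-\gamma)/2,\tag{b}\label{b}\\
 |t_\zeta(y)(w)|&\le1&&\text{if }\re\zeta=-\gamma.\tag{c}\label{c}
\end{align}
The right-hand sides must be exactly $1$, since they will be multiplied over $d$ coordinates.

\begin{theorem}\label{thm:local}
(i) If $q\le1/5$, then $\gamma=r/(1-r)$ is attainable.

(ii) There is an absolute constant $q_0\in(0,1/5]$ such that $\gamma=\log_2(1+r/2)$ is attainable whenever $q\le q_0$.
\end{theorem}
Part (ii) is the main step of the paper. Its extremal case is a law with two distant atoms of equal mass. The proof is in Appendix~\ref{app:local}.

\subsection{Kernel decomposition}

An unbiased estimator of $\phi(X)$ may have variance exponential in $d$. We split the kernel into one part that can be estimated in norm and another that can be estimated accurately at each point.

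\begin{theorem}\label{thm:split}
Let $p\ge1/2$ and let $\gamma$ be attainable. For every $\eta>0$, $A\ge1$ and law $Q$ on $\X$, there are $T_0(y)\in\Hs$ and $T_1(y,w)\in\mathbb R$ such that
\[
 \E[\,T_0(Y)(w)+T_1(Y,w)\mid X=x\,]=k_\eta(x,w)\qquad\text{for all }x,w\in\X,
\]
and, for all $y,w$,
\[
 \E_Q\|T_0(Y)\|^2\le CA^\gamma,\qquad
 \E_Q\,T_1(Y,w)^2\le Cd^2A^{\gamma-1},\qquad
 |T_1(y,w)|\le CdA^\gamma .
\]
\end{theorem}
The proof is in Appendix~\ref{app:split}.

\subsection{Learning error}

The decomposition depends on a reference law, and the true law is unknown. We use the posterior mean as reference. While the Bayes risk remains large, each new row must then either reduce it or be informative about a complete row. Neither can happen too often.

\begin{theorem}\label{thm:learn}
(i) If $p\ge1/2$ and $\gamma$ is attainable, then $\mathcal B\le C(d^3\log^2N/N)^{1/(1+\gamma)}$.

(ii) For every $p$, $\mathcal B\le C(d\log N/N)^{\min\{p,1/2\}}$.
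\end{theorem}
The proof is in Appendix~\ref{app:learn}.

\subsection{Lower bounds}

Put $\theta(p)=1/\log_2(1+1/p)$. The next bounds apply to all estimators of $P$, whether or not they come from an imputation.

\begin{theorem}\label{thm:lower}
(i) If $N\ge C$ and $d\ge6+\log_2N$, every estimator has worst-case risk at least $c\,N^{-\theta(p)}/(\sqrt d\,\log^{3/2}N)$.

(ii) Let $1<\rho<q/p$. For all large $n$ there are laws $P,Q$ in dimension $d\le Cn$ with
\[
 \En(P,Q)\ge n^{-C}e^{-2n},\qquad \Lm(P,Q)\le n^Ce^{-2\rho n},
\]
where $C$ depends on $p$ and $\rho$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. By (ii), the exponent in Theorem~\ref{thm:joint} cannot be increased for $p<1/2$, even with a constant polynomial in $d$. For $p\ge1/2$, two nearby Bernoulli laws show the same.

\subsection{Combined convergence}

\begin{theorem}[Minimax rate of imputation]\label{thm:main}
If $1-p\le q_0$, then for $N\ge C$ and $d\ge6+\log_2N$,
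\[
 \frac{c\,N^{-\theta(p)}}{\sqrt d\,\log^{3/2}N}\ \le\ \Rk(N,d)\ \le\ C\Big(\frac{d^3\log^2N}{N}\Big)^{\theta(p)} .
\]
The upper bound holds for all $N,d$, and hence
\[
 \theta^\star(p)=\frac1{\log_2(1+1/p)} .
\]
For every $p\in(0,1)$ we have $\min\{p,1/2\}\le\theta^\star(p)\le\min\{p/q,\theta(p)\}$. For $q\le1/5$ we also have $\theta^\star(p)\ge1-q/p$.
\end{theorem}
\begin{proof}
The upper bounds on $\Rk$ follow from Lemma~\ref{lem:bayes} and Theorems~\ref{thm:local} and~\ref{thm:learn}, since $1+\log_2(1+r/2)=\log_2(1+1/p)$ and $1+r/(1-r)=1/(1-r)$. Theorem~\ref{thm:lower}(i) gives the displayed lower bound and $\theta^\star\le\theta(p)$. As $\theta(p)<1$, it remains to prove $\theta^\star\le p/q$ for $p<1/2$.

Take the pair in Theorem~\ref{thm:lower}(ii) and $N=\lfloor n^{-C}e^{2\rho n}\rfloor$. The two masked samples have KL divergence at most one, so Le Cam's two-point bound gives $\Rk(N,d)\ge c\,\En(P,Q)$. Since $d=O(\log N)$, this yields $\theta^\star\le1/\rho$. Let $\rho\uparrow q/p$.
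\end{proof}

\section{Discussion}

\paragraph{Limitations and future directions.}
First, $q_0$ comes from a perturbation argument and is not explicit. At the $20\%$ missing rate of the experiments in \cite{BCR26}, our explicit bounds give $0.75\le\theta^\star<0.855$. We conjecture that $\theta^\star(p)=\theta(p)$ for all $p\ge1/2$. The formula is false for $p<1/3$, where $p/q<\theta(p)$. Second, the powers of $d$ in our two bounds differ, so they give $\Rk(N,d)=N^{-\theta(p)+o(1)}$ only for $6+\log_2N\le d\le N^{o(1)}$. Third, the results concern the number of rows, and our algorithm does not run in polynomial time. Finally, we assume independent masks with a known rate.

\paragraph{Extension.}
The proof of Theorem~\ref{thm:learn}(i) treats each Gaussian kernel separately, with constants independent of the precision. The same bound therefore holds for estimating a law on $\X$ in $\MMD_\eta^2$, for every $\eta$.

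\section{Conclusion}

Any bounded distribution can be imputed faithfully in energy distance from polynomially many rows, even when none of them is complete. For small missing rates, the exact cost is that the complete-data sample size $1/\varepsilon$ is raised to the power $\log_2(1+1/p)$, up to logarithms and factors polynomial in the dimension.

\appendix

\section{Theoretical Guarantees}

\subsection{Proof of Thm.~\ref{thm:joint}}\label{app:joint}

\paragraph{Step 1. A fixed kernel.}
Let $\Delta=P-Q$ and consider the polynomial
\[
 \Phi(z)=\iint\prod_j\big(z+(1-z)k_j(x_j,w_j)\big)\,d\Delta(x)\,d\Delta(w),
 \qquad \Phi(0)=\MMD_\eta^2(P,Q).
\]
Each factor is a convex combination of $z$ and $1$, so $|\Phi|\le4$ on the unit disc. If $z=q+pu$ with $|u|\le1$, the factor equals $q+p(u+(1-u)k_j)$. Expanding the product and using Pinsker's inequality gives
\[
 |\Phi(q+pu)|\le\sum_S\mu(S)\|\Delta_S\|_1^2\le2\Lm .
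\]
For $p\ge1/2$, take $u=-q/p$. For $p<1/2$, substitute $z=(s-1)/(s+1)$. This maps $\re s\ge0$ into the unit disc, the line $\re s=q/p$ into the circle $|z-q|=p$, and $s=1$ to $0$. The three-lines theorem gives $\Phi(0)\le4^{1-\kappa}(2\Lm)^\kappa$.

\paragraph{Step 2. Wide kernels.}
For $\eta\le p$, define
\[
 Z(Y)=\bigotimes_j\Big(\phi_j(0)+\frac{\mathbf 1\{Y_j\ne*\}}p\big(\phi_j(X_j)-\phi_j(0)\big)\Big)-\phi(0).
\]
Given $X=x$, its mean is $\phi(x)-\phi(0)$. Also,
\begin{equation}\label{eq:wide}
\begin{aligned}
 \E[\|Z\|^2\mid x]&=\prod_j\big(1+r\|\phi_j(x_j)-\phi_j(0)\|^2\big)-1+\|\phi(x)-\phi(0)\|^2\\
 &\le e^{2r\eta}-1+2\eta\le7\eta/p .
\end{aligned}
\end{equation}
The densities $f,g$ of the two masked laws satisfy $\int(f-g)^2/(f+g)\le2\int(\sqrt f-\sqrt g)^2\le2\Lm$. By Cauchy--Schwarz, $\MMD_\eta^2=\|\int Z(f-g)\|^2\le28\eta\Lm/p$.

Splitting \eqref{eq:energy} at $\eta=p$ now gives $\En\le(56\Lm+8\Lm^\kappa)/(2\sqrt{\pi p})$. This proves the claim when $\Lm\le1$. Otherwise use $\En\le4$. \qed

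\subsection{Proof of Thm.~\ref{thm:local}}\label{app:local}

Let $\bar\phi=\E\phi(X)$ and $\Sigma=\E\,\phi(X)\phi(X)^\top$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ sum to one. Since $k\ge k^2$ and $\bar\phi\bar\phi^\top\preceq\Sigma$,
\begin{equation}\label{eq:pos}
 \bar\phi(x)\ge\langle\phi(x),\Sigma\phi(x)\rangle,\qquad
 \tr\Sigma^2\le\|\bar\phi\|^2\le\lambda_1 .
\end{equation}
By the Perron--Frobenius theorem for the weighted kernel matrix, $\Sigma$ has a unit top eigenvector $e$ that is a nonnegative combination of features. We call it the \emph{Perron vector}. It satisfies $0\le e(w)\le1$.

Each of our families starts from a centring vector $m$ and
\[
 t_0(*)=m,\qquad t_0(x)=(1+r)\phi(x)-rm .
\]
Then \eqref{U} holds, and $U:=\E\,t_0t_0^\top=\Sigma+r\,\E(\phi(X)-m)(\phi(X)-m)^\top$. If $t_\zeta=B^\zeta t_0$ for a positive definite $B$, then \eqref{a}, \eqref{b} and \eqref{c} follow respectively from
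\begin{equation}\label{eq:matrix}
 \tr(B^{-\gamma}U)\le1,\qquad U\preceq B^{\gamma-1},\qquad \|B^{-\gamma}t_0(y)\|\le1 .
\end{equation}
Analyticity and boundedness on $|\re\zeta|\le1$ will be clear from the formulas.

\subsubsection*{Part (i)}
Here $r\le\gamma\le1/3$. Take $m=\bar\phi$, $M=I-\Sigma$ and $B=(I-2\gamma M)^{-1/(2\gamma)}$, and put $v=1-\|\bar\phi\|^2$. Since $B^{-\gamma}\preceq I-\gamma M$, \eqref{eq:pos} gives $\tr(B^{-\gamma}U)\le1-\gamma(1-\tr\Sigma^2)+rv\le1$.

For the second condition we show that $2\Sigma-\bar\phi\bar\phi^\top\preceq I$. Let a real $f$ attain its minimum at $x_-$ and its maximum at $x_+$. Put $a=\min\{0,f(x_-)\}$ and $b=\max\{0,f(x_+)\}$. From $\E f^2\le(a+b)\E f-ab$ we get $2\E f^2-(\E f)^2\le a^2+b^2$. The vector $h=a\phi(x_-)+b\phi(x_+)$ satisfies $\langle f,h\rangle=a^2+b^2\ge\|h\|^2$, so $a^2+b^2\le\|f\|^2$, as required. Consequently
\[
 U=(1-r)\Sigma+r(2\Sigma-\bar\phi\bar\phi^\top)\preceq I-(1-r)M\preceq I-(1-\gamma)M\preceq B^{\gamma-1}.
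\]
The last step is Bernoulli's inequality with exponent $(1-\gamma)/(2\gamma)\ge1$.

The third condition is clear for $y=*$. For $y=x$, let $g=\langle\phi(x),M\phi(x)\rangle$. By \eqref{eq:pos}, $0\le\|\phi(x)-\bar\phi\|^2\le2g-v$. Also $\langle\bar\phi,M\bar\phi\rangle\le\|\bar\phi\|^2-\|\bar\phi\|^4\le v$. Every Hilbert norm satisfies
\[
 \|t_0(x)\|^2=(1+r)\|\phi(x)\|^2-r\|\bar\phi\|^2+r(1+r)\|\phi(x)-\bar\phi\|^2 .
\]
Applying this to the norm defined by $I-2\gamma M$ gives
\[
 \|B^{-\gamma}t_0(x)\|^2-1\le2(1+r)(r-\gamma)g+r(2\gamma-r)v\le2g\big(r-\gamma(1-r)\big)=0 .
\]

\subsubsection*{Part (ii)}
Now $2^\gamma=1+r/2$, so $\gamma\ln4=r+O(r^2)$. We distinguish three cases by a small absolute constant $\epsilon_0$. The first two arguments work whenever $\epsilon_0$ and $r$ are both small enough. We then fix $\epsilon_0$ and decrease $r$ further for the third.

\paragraph{Case 1. One cluster: $\lambda_1=1-s\ge1-\epsilon_0$.}
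Apply Lemma~\ref{lem:cluster} with $m=e$ and $\beta=1$, and set $t_\zeta(x)=\tau_\zeta(x)$ and $t_\zeta(*)=e$. As $\bar\tau=e$, conditions \eqref{a} and \eqref{c} are immediate. On the line in \eqref{b},
\[
 \E|\tau_\zeta(X)(w)|^2\le(1-s)e(w)^2+2Ks(1-e(w)^2)+Crs\le1-s+Crs\le1 .
\]

\paragraph{Case 2. Two balanced clusters: $\lambda_2\ge1/2-\epsilon_0$.}
In this case constants are absolute, and $o(\cdot)$ refers to $\epsilon_0\to0$, uniformly in the law. Take $x_0,x_1$ from Lemma~\ref{lem:two} and cut the line at their midpoint. For $b\in\{0,1\}$, let $a_b$ be the mass of the half containing $x_b$. Let $1-s_b$ and $e_b$ be the top eigenvalue and Perron vector of the conditional law on that half. Put
\[
 a_0=\tfrac12+\epsilon,\qquad s=s_0+s_1,\qquad \omega=\langle e_0,e_1\rangle\ge0 .
\]
By Lemma~\ref{lem:two}, the quantities $\epsilon$, $s$, $\omega$ and $\|e_b-\phi(x_b)\|$ are all $o(1)$.

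For weights $\ell_0,\ell_1$ near $2$, define $\beta=(\beta_0,\beta_1)$ by $\ell_b^\gamma=1+r(1-\beta_b)$. Then each $\beta_b$ is near $1/2$, and $m=\beta_0e_0+\beta_1e_1$ has norm at most one. Let $\tau^b_\zeta$ be the family of Lemma~\ref{lem:cluster} for half $b$, with this $m$ and with $\beta_b$. Set
\[
 t_\zeta(*)=2^\zeta m,\qquad t_\zeta(x)=\ell_b^\zeta\,\tau^b_\zeta(x)\quad\text{for $x$ in half $b$}.
\]
Condition \eqref{c} holds by the definition of $\beta_b$.

\emph{Choice of the weights.}
With $\mathbf u_0,\mathbf u_1$ the standard basis of $\mathbb R^2$, define
\[
 v_b=(1+r)\mathbf u_b-r\beta,\qquad
 M(h)=q\,2^h\beta\beta^\top+p\sum_ba_b\ell_b^h\,v_bv_b^\top .
\]
For a small $\sigma\ge0$, choose $\ell_0,\ell_1$ so that both diagonal entries of $M(1-\gamma)$ equal $1-\sigma$. All expressions extend analytically to $r=0$. There $\beta_b=1-\log_4\ell_b$, and the equations read $a_b\ell_b=1-\sigma$. The implicit function theorem gives a locally unique solution, analytic in $(r,\epsilon,\sigma)$ near the origin.

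When $\epsilon=\sigma=0$, the solution is $\ell_b=2$ and $\beta_b=1/2$ for every $r$, because these values give
\[
 M(h)=\frac{2^h}4\begin{pmatrix}2+r&-r\\-r&2+r\end{pmatrix}.
\]
The off-diagonal entries of $M(-\gamma)$ and $M(1-\gamma)$ vanish at $r=0$. Divided by $r$ they are therefore analytic, with value $-1/4$ at the origin. So they are at most $-r/5$ nearby.

Similarly, $F(r,\epsilon,\sigma)=(\tr M(-\gamma)-1)/r$ is analytic. It is even in $\epsilon$, and $F(r,0,0)=0$. Expanding to first order in $r$,
\begin{align*}
 F(0,\epsilon,0)&=\sum_ba_b\log_4a_b+2a_0a_1+\sum_b(1+\log_4a_b-a_b)^2\\
 &=\frac1{\ln2}\Big(\frac2{\ln2}-3\Big)\epsilon^2+O(\epsilon^4).
\end{align*}
The coefficient is negative, since $\ln2>2/3$. Hence $F(r,\epsilon,0)/\epsilon^2$ is analytic and negative near the origin, and $F(r,\epsilon,\sigma)\le C_0\sigma$ there, for some $C_0\ge1$. We take $\sigma=(\omega+s)/(3C_0)$.

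\emph{Condition \eqref{a}.}
By Lemma~\ref{lem:cluster},
\[
 \E\|t_\zeta\|^2\le\tr M(-\gamma)+2\omega M(-\gamma)_{01}-rp\sum_ba_b\ell_b^{-\gamma}s_b
 \le1+rC_0\sigma-\tfrac25r(\omega+s)\le1 .
\]

\emph{Condition \eqref{b}.}
Put $w_b=e_b(w)\ge0$ and $z=w_0^2+w_1^2$. Let $V_b$ be the function $V$ of Lemma~\ref{lem:cluster} for half $b$. Since $M(1-\gamma)_{01}\le0$, that lemma gives
\begin{equation}\label{eq:caseb}
 \E|t_\zeta(w)|^2\le(1-\sigma)z+C\big(V_0(w)+V_1(w)\big)+Crs .
\end{equation}
If $w$ is at distance at least $1$ from both $x_0$ and $x_1$, the right-hand side is at most $2\exp(-2)+o(1)<1$. By symmetry we may thus assume $|w-x_0|\le1$, so that $w_1=o(1)$.

On half $1$, both $k(\cdot,w)$ and its derivative are $o(1)$. For $x,x'$ in that half,
\[
 |k(x,w)-k(x',w)|\le o(1)\min\{1,|x-x'|\}\le o(1)\|\phi(x)-\phi(x')\| .
\]
Under the conditional law on half $1$ we have $\E\|\phi(X)-e_1\|^2\le2s_1$. So $k(X,w)$ has mean $\bar k=o(1)$ and variance $o(s)$. The regression formula in Lemma~\ref{lem:cluster} gives
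\[
 V_1(w)\le\E\big(k(X,w)-\bar k\,e_1(X)\big)^2\le o(s)+2\bar k^2s_1=o(s).
\]
Also $V_0(w)\le s(1-w_0^2)=s(1-z)+o(s)$. Finally, the Gram determinant of $e_0,e_1,\phi(w)$ is nonnegative, so $z\le1+2\omega w_0w_1=1+o(\omega)$.

Substitute the bounds on $V_0,V_1$ in \eqref{eq:caseb}. The result is increasing in $z$, and hence at most $1-\sigma+o(\omega+s)+Crs$. By the choice of $\sigma$, this is at most $1$ for small $\epsilon_0$ and $r$.

\paragraph{Case 3. All other laws: $\lambda_1\le1-\epsilon_0$ and $\lambda_2\le1/2-\epsilon_0$.}
Let $\varphi$ and $\alpha$ be as in Lemma~\ref{lem:entropy}. By that lemma there is a $\delta>0$, depending only on $\epsilon_0$, such that
\[
 \sum_i\lambda_i\varphi(\lambda_i)\ge(\alpha+2\delta)^2+2\delta,\qquad
 \varphi(\tfrac12-\epsilon_0)\ge2\delta,\qquad \delta\le\epsilon_0/20 .
\]
Take $t_\zeta=B^\zeta t_0$ with
\[
 H=I-\Sigma+\varphi(\Sigma),\qquad B=4^{H-\delta I},\qquad m=\bar\phi+(\alpha+2\delta)e .
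\]
Since $0\preceq H\preceq2I$, the remainders below are uniform in the law. We check \eqref{eq:matrix}. First, by \eqref{eq:pos},
\[
 \tr(B^{-\gamma}U)=1-r\big(\tr(\Sigma H)-\delta\big)+r\big(1-\|\bar\phi\|^2+(\alpha+2\delta)^2\big)+O(r^2)
 \le1-r\delta+O(r^2).
\]
Second, $4^{-H}\succeq\Sigma$ and $4^{-H}\succeq I/16$. Hence $B^{\gamma-1}-U\succeq\big((4^\delta-1)/16-O(r)\big)I$.

Third, \eqref{eq:pos} and $e(x)\ge e(x)^2$ give
\[
 \langle\phi(x),H\phi(x)\rangle+m(x)-1\ge
 \big\langle\phi(x),\big(\varphi(\Sigma)+(\alpha+2\delta)ee^\top\big)\phi(x)\big\rangle\ge2\delta .
\]
Therefore
\[
 \|B^{-\gamma}t_0(x)\|^2=1-2r\big(\langle\phi(x),H\phi(x)\rangle-\delta+m(x)-1\big)+O(r^2)\le1-2r\delta+O(r^2).
\]
For $y=*$, use $\|m\|\le\sqrt{\lambda_1}+0.28(1-\lambda_1)+2\delta\le1-\epsilon_0/10$ and $B^{-\gamma}=I+O(r)$. All three conditions hold once $r$ is small enough. \qed

\subsection{Proof of Thm.~\ref{thm:split}}\label{app:split}

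\paragraph{Step 1. Tensorisation.}
In this proof $Y_j$ denotes coordinate $j$ of a single masked row. For each $j$ and history $y_{<j}$, let $t^j_\zeta$ be a family for the conditional law of $X_j$ given $Y_{<j}=y_{<j}$ under $Q$. On null histories use any law. Set
\[
 \Pi^0_\zeta=1,\qquad \Pi^j_\zeta=t^1_\zeta(Y_1)\otimes\cdots\otimes t^j_\zeta(Y_j).
\]
The mask of coordinate $j$ is independent of $(X,Y_{<j})$. By successive conditioning, $\Pi^j_\zeta$ satisfies \eqref{a} and \eqref{b} under $Q$. It satisfies \eqref{c} everywhere. Moreover, $\E[t^j_0(Y_j)\mid X=x,Y_{<j}]=\phi_j(x_j)$ for every $x$, by \eqref{U}.

\paragraph{Step 2. Contour integrals.}
Integrating upwards, define
\[
 G_j=-\frac1{2\pi i}\int_{\re\zeta=-\gamma/2}\Pi^j_\zeta\,A^{-\zeta}e^{\zeta^2}\frac{d\zeta}\zeta .
\]
By \eqref{a} and Minkowski's inequality, $\E_Q\|G_d\|^2\le CA^\gamma$. Put $E_0=1-G_0$. Moving the line to $\re\zeta=1/2$, across the pole, gives $|E_0|\le CA^{-1/2}$. For $j\ge1$, put
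\[
 E_j=G_{j-1}\otimes t^j_0-G_j
 =\frac1{2\pi i}\int_{\re\zeta=-\gamma/2}\Pi^{j-1}_\zeta\otimes\frac{t^j_\zeta-t^j_0}\zeta\,A^{-\zeta}e^{\zeta^2}\,d\zeta .
\]
The difference quotient is entire, and by Cauchy's estimate it is bounded on $|\re\zeta|\le1/2$. We can therefore move the line to those in \eqref{b} and \eqref{c}. This gives
\[
 \E_Q|E_j(w_{\le j})|^2\le CA^{\gamma-1},\qquad |E_j(w_{\le j})|\le CA^\gamma .
\]

\paragraph{Step 3. The remaining coordinates.}
As $p\ge1/2$, the statistic
\begin{equation}\label{eq:bounded}
 b_i=1-\frac{\mathbf 1\{Y_i\ne*\}}p\big(1-k_i(X_i,w_i)\big)
\end{equation}
lies in $[-1,1]$. Its conditional mean is $k_i(X_i,w_i)$. Let $T_0$ and $T_1$ be the real parts of
\[
 G_d\qquad\text{and}\qquad\sum_{j=0}^dE_j(w_{\le j})\prod_{i>j}b_i .
\]
The three bounds follow from Step 2. For unbiasedness, put $g_j=\E[G_j(w_{\le j})\mid x]\prod_{i>j}k_i(x_i,w_i)$. Given $X=x$, term $0$ of the sum has mean $k_\eta(x,w)-g_0$, term $j\ge1$ has mean $g_{j-1}-g_j$, and $G_d(w)$ has mean $g_d$. These add up to $k_\eta(x,w)$. \qed

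\subsection{Proof of Thm.~\ref{thm:learn}}\label{app:learn}

Fix a prior. In both parts we may assume that the ratio in parentheses is at most one, since $\En\le4$.

\paragraph{Part (i).}
Fix $\eta$ and let $R_n=\E\|\phi_P-\phi_{\bar P_n}\|^2$. Then $R_0\le1$ and $R_n-R_{n+1}=\E\|\phi_{\bar P_{n+1}}-\phi_{\bar P_n}\|^2$. Let $W$ be a further complete row drawn from $P$, and put $I_n=I(W;Y_{n+1}\mid Y_1,\dots,Y_n)$. The chain rule gives $\sum_nI_n\le\log|\X|$.

Condition on $Y_1,\dots,Y_n$, and write $X,Y$ for the next row and its masked version. Let $\E_0$ denote expectation when $W$ and $X$ are instead independent with law $\bar P_n$. Let $\Lambda(W,Y)$ be the density of the true law of $(W,Y)$ with respect to this product law. Apply Theorem~\ref{thm:split} with $Q=\bar P_n$. The posterior risk equals
\[
 \E\,k_\eta(X,W)-\E_0\,k_\eta(X,W)=\E_0\big[(\Lambda-1)\big(T_0(Y)(W)+T_1(Y,W)\big)\big].
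\]
For the first term, $\E_0[(\Lambda-1)\phi(W)\mid Y]=\phi_{\bar P_{n+1}}-\phi_{\bar P_n}$, and we apply Cauchy--Schwarz.

For the second, let $h^2=\E_0(\sqrt\Lambda-1)^2$, which is at most the mutual information of $W$ and $Y$. Since $|\Lambda-1|\le2|\sqrt\Lambda-1|+(\sqrt\Lambda-1)^2$, this term is at most
\[
 CdA^{(\gamma-1)/2}h+CdA^\gamma h^2\le A^{-1}+Cd^2A^\gamma h^2 .
\]
Averaging over $Y_1,\dots,Y_n$, we obtain, with $a=Cd^2A^\gamma$,
\[
 R_n\le\sqrt{a(R_n-R_{n+1})}+A^{-1}+aI_n .
\]
Average this inequality over $L$ consecutive indices. As $R_n$ is nonincreasing,
\[
 R_{n+L}\le\sqrt{aR_n/L}+A^{-1}+\frac{a\log|\X|}L\le\frac{R_n}2+A^{-1}+\frac{2a\log|\X|}L .
\]
Iterating over $\lceil\log_2N\rceil$ blocks of length $L=\lfloor N/\lceil\log_2N\rceil\rfloor$ gives
\[
 R_N\le N^{-1}+2A^{-1}+CA^\gamma d^3\log^2N/N .
\]
Choose $A=(N/(d^3\log^2N))^{1/(1+\gamma)}$. Then $R_N\le C/A$, uniformly in $\eta$. For $\eta\le p$, the posterior mean does at least as well as $\phi(0)+N^{-1}\sum_iZ(Y_i)$, so \eqref{eq:wide} also gives $R_N\le7\eta/(pN)$. Integrating these two bounds in \eqref{eq:energy} proves (i).

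\paragraph{Part (ii).}
Let $\mathbf W$ consist of $J$ further complete rows, and put $P'_n=\E[P\mid\mathbf W,Y_1,\dots,Y_n]$. By the chain rule, some $n<N$ satisfies
\[
 \E\,\Lm(P'_n,\bar P_n)=I(\mathbf W;Y_{n+1}\mid Y_1,\dots,Y_n)\le J\log|\X|/N .
\]
The estimator $P'_n$ does at least as well as the empirical law of $\mathbf W$. Pythagoras' theorem, Theorem~\ref{thm:joint} and Jensen's inequality give
\[
 \E\,\En(\bar P_N,P)\le\E\,\En(P,P'_n)+\E\,\En(P'_n,\bar P_n)\le2/J+C(J\log|\X|/N)^\kappa .
\]
Take $J=\lceil(N/\log|\X|)^{\kappa/(1+\kappa)}\rceil$, and note that $\kappa/(1+\kappa)=\min\{p,1/2\}$. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

Suppose that $P,Q$ are supported on $\{\pm1\}^n\times\{0\}^{d-n}$. For $\eta\ge nd$, the kernel matrix on this set has least eigenvalue $(1-e^{-4\eta/d})^n\ge1/2$. So \eqref{eq:energy} gives
\begin{equation}\label{eq:l2}
 \En(P,Q)\ge\frac1{4\sqrt{nd}}\sum_x(P(x)-Q(x))^2 .
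\end{equation}

\paragraph{Part (i).}
Let $n$ be the least integer with $(1+1/p)^n\ge32N$. Then $n\le d$. Choose $m$ so that $M=\binom nm$ satisfies $Mp^{-m}\ge(1+1/p)^n/(n+1)$. In particular $M\ge(1+p)^n/(n+1)\to\infty$. For a sign vector $\xi$ indexed by the $m$-subsets of $[n]$, put
\[
 P_\xi(x)=2^{-n}\Big(1+\frac1{\sqrt{4nM}}\sum_{|T|=m}\xi_T\prod_{j\in T}x_j\Big),\qquad x\in\{\pm1\}^n .
\]
By Hoeffding's inequality, $P_\xi$ is a probability for all but a fraction $2^ne^{-2n}\le1/2$ of the vectors $\xi$. A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. We can thus select at least $e^{M/8}/2$ probabilities whose sign vectors differ pairwise in at least $M/4$ places. By Parseval's identity, their squared $\ell_2$ distances are at least $2^{-n}/(4n)$.

Let $P_0$ be the uniform law. Bounding KL by $\chi^2$ gives $N\Lm(P_\xi,P_0)\le Np^m/(4n)\le M/64$. By Fano's inequality, every test for $\xi$ errs with probability at least $1-(M/64+\ln2)/(M/8-\ln2)$. This exceeds $1/2$ for large $N$. By \eqref{eq:l2}, the risk is at least $c\,2^{-n}/(n^{3/2}\sqrt d)$. Finally, $2^{-n}\ge\frac12(32N)^{-\theta(p)}$.

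\paragraph{Part (ii).}
Constants may now depend on $\rho$. Choose $p'>p$ such that $q'/p'>\rho$, where $q'=1-p'$. For $a<1$, the function $h(z)=(1+az)/(1-az)$ has positive real part on $|z|<1/a$. On the disc $|z-q'|\le p'$ its real part is at least $h(q'-p')$, which tends to $q'/p'$ as $a\uparrow1$. Fix $a$ and an open neighbourhood $O\subset\{|z|<a^{-1/2}\}$ of this disc on which $\re h>\rho$.

The $l$-th Taylor coefficient of $e^{-nh}$ has modulus at most $a^l$. Truncate the series below degree $Ln$, for a large integer constant $L$, and multiply by $1-z$. The resulting real polynomial $G(z)=\sum_{l\le Ln}g_lz^l$ satisfies
\[
 g_0=e^{-n},\qquad|g_l|\le2,\qquad G(1)=0,\qquad|G|\le Ce^{-\rho n}\ \text{ on }O .
\]
Let $d=L'n$ for a much larger integer constant $L'$. Let $\Delta$ spread the mass $g_l$ uniformly over the points of $\{\pm1\}^d$ with $l$ plus signs.

At observation rate $p'$, the numbers of observed plus and minus signs under $\Delta$ have generating function
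\[
 \Psi(u,v)=\sum_lg_l(q'+p'u)^l(q'+p'v)^{d-l}=(q'+p'v)^d\,G\Big(\frac{q'+p'u}{q'+p'v}\Big).
\]
Let $|u|=|v|=1$. If $v$ lies in a small fixed neighbourhood of $1$, the argument of $G$ lies in $O$. Otherwise $|q'+p'v|\le1-c$, and $|\Psi|\le2(Ln+1)(1-c)^{(L'-L)n}$. In both cases $|\Psi|\le Ce^{-\rho n}$ if $L'$ is large, and every coefficient of $\Psi$ obeys the same bound.

By symmetry, the absolute values of these coefficients sum to the mean of $\|\Delta_S\|_1$ at rate $p'$. That mean is therefore at most $Cd^2e^{-\rho n}$. Since $\|\Delta_S\|_1$ is a nondecreasing function of $|S|$, we get $\|\Delta_S\|_1\le Cd^2e^{-\rho n}$ whenever $|S|\le(p+p')d/2$. At rate $p$, larger masks have probability at most $e^{-(p'-p)^2d/2}\le e^{-2\rho n}$ if $L'$ is large. Also $\|\Delta\|_1\le2(d+1)$. Hence
\[
 \sum_S\mu(S)\|\Delta_S\|_1^2\le Cd^4e^{-2\rho n}.
\]

Let $Q$ be the exchangeable law whose number of plus signs is uniform on $\{0,\dots,d\}$. It is the uniform mixture of i.i.d.\ sign sequences, so its marginals have the same form. Then $P=Q+\Delta/(2d+2)$ is a probability, and $\KL(P_S\|Q_S)\le\chi^2(P_S\|Q_S)\le\|\Delta_S\|_1^2$. This bounds $\Lm(P,Q)$. The two laws differ by $e^{-n}/(2d+2)$ at $(-1,\dots,-1)$, so \eqref{eq:l2} bounds $\En(P,Q)$ from below. \qed

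\section{Extra Lemmas}

We keep the one-dimensional notation of Appendix~\ref{app:local}. All constants in this section are absolute.

\begin{lemma}[One cluster]\label{lem:cluster}
Let a law have top eigenvalue $1-s$ and Perron vector $e$. Write $\phi(x)=e(x)e+\psi(x)$ and $V(w)=\E\langle\psi(X),\phi(w)\rangle^2$. Then
\[
 V(w)=\min_{\lambda\in\mathbb R}\E\big(k(X,w)-\lambda e(X)\big)^2\le s(1-e(w)^2).
\]
Suppose that $\|m\|\le1$, $\beta\in[0,1]$ and $m(w)\ge\beta e(w)$ for all $w$. Put $K=4^6$, $\gamma=\log_2(1+r/2)$ and
\[
 \tau_\zeta(x)=(1+r)\big(e(x)e+K^\zeta\psi(x)\big)-rm,\qquad\bar\tau=(1+r)e-rm .
\]
If $r$ is small enough, then on the lines in \eqref{a}, \eqref{b} and \eqref{c} respectively,
\begin{align*}
 \E\|\tau_\zeta(X)\|^2&\le\|\bar\tau\|^2-rs,\\
 \E|\tau_\zeta(X)(w)|^2&\le\bar\tau(w)^2-s\,e(w)^2+2KV(w)+Crs,\\
 |\tau_\zeta(x)(w)|&\le1+r(1-\beta).
\end{align*}
\end{lemma}
\begin{proof}
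Write $u=e(X)\in[0,1]$ and $\psi=\psi(X)$. The eigenvector equation gives $\E u^2=1-s$ and $\E[u\psi]=0$. The second identity yields the regression formula for $V$. The bound on $V$ follows from $\psi\perp e$ and $\|\psi\|^2=1-u^2$. Moreover, $\E(1-u)\le s$ and $\|\E\psi\|=\|\E(1-u)\psi\|\le s$. Hence
\[
 \|\E(ue+K^\zeta\psi)-e\|\le(1+|K^\zeta|)s .
\]
Expanding the square on the first line gives
\[
 \E\|\tau_\zeta\|^2\le\|\bar\tau\|^2-(1+r)^2(1-K^{-\gamma})s+4r(1+r)s .
\]
The first claim follows, as $1-K^{-\gamma}=6r+O(r^2)$. On the second line, the same expansion gives
\[
 \E|\tau_\zeta(w)|^2\le\bar\tau(w)^2+(1+r)^2\big(K^{1-\gamma}V(w)-s\,e(w)^2\big)+2r(1+r)(1+\sqrt K)s,
\]
which implies the second claim.

On the third line, $(1+r)K^{-\gamma}\le1-r$. With $u=e(x)$,
\[
 |\tau_\zeta(x)(w)|\le|(1+r)u\,e(w)-rm(w)|+(1-r)\sqrt{1-u^2}\sqrt{1-e(w)^2}.
\]
If the expression inside the absolute value is negative, its modulus is at most $r$, and the total is at most $1$. Otherwise it is at most $(1+r-r\beta)u\,e(w)$, and Cauchy--Schwarz in $\mathbb R^2$ finishes the proof.
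\end{proof}

\begin{lemma}[Two clusters]\label{lem:two}
Suppose that $\lambda_2\ge1/2-\epsilon_0$. As $\epsilon_0\to0$, uniformly in the law, there are support points $x_0,x_1$ with $|x_0-x_1|\to\infty$, each having mass $1/2+o(1)$ within distance $o(1)$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the top two eigenvectors, so that $\E\|\phi(X)-\Pi\phi(X)\|^2\le2\epsilon_0$. Discard the points with $\|\phi(x)-\Pi\phi(x)\|^2>\sqrt{\epsilon_0}$. They have mass $o(1)$. The remaining projections have norm $1-o(1)$. Since $k\ge0$, their pairwise inner products are at least $-\sqrt{\epsilon_0}$. Their directions therefore lie in an arc of at most $90^\circ+o(1)$.

Let $f$ be the unit vector at the midpoint of this arc. Then $f(x)^2\ge1/2-o(1)$ on the remaining points, whereas $\E f(X)^2\le\lambda_1\le1/2+\epsilon_0$. So, apart from mass $o(1)$, the features lie within $o(1)$ of the two orthonormal vectors at angles $\pm45^\circ$ from $f$. The bound on $\lambda_1$ shows that each group has mass at most $1/2+o(1)$. Finally, $k=1-o(1)$ within a group and $k=o(1)$ between groups, which gives the stated distances.
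\end{proof}

\begin{lemma}[Entropy gap]\label{lem:entropy}
Let $\varphi(\lambda)=\min\{1,\lambda-1-\log_4\lambda\}$, with $\varphi(0)=1$, and let $\alpha=\max\{0,-\varphi(\lambda_1)\}$. Then $\varphi$ is positive and nonincreasing on $[0,1/2)$, and $\alpha\le0.28(1-\lambda_1)$. If $\lambda_1\le1-\epsilon_0$ and $\lambda_2\le1/2-\epsilon_0$, then $\sum_i\lambda_i\varphi(\lambda_i)-\alpha^2$ is at least a positive number depending only on $\epsilon_0$.
\end{lemma}
\begin{proof}
The first claim follows by differentiation, since $\varphi(1/2)=0$. The second follows from $\ln\lambda\le\lambda-1$ and $1-1/\ln4<0.28$.

The quantity in the last claim is at least $\lambda_1\varphi(\lambda_1)+(1-\lambda_1)\varphi(\lambda_2)-\alpha^2$. This is a continuous function of $(\lambda_1,\lambda_2)$ on a compact set, so it suffices to show that it is positive. That is clear if $\lambda_1\le1/2$. Otherwise put $x=\lambda_1$ and $y=1-x\ge\lambda_2$. We need $x\varphi(x)+y\varphi(y)>\alpha^2$.

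If $y\le1/8$, then $y\varphi(y)\ge5y/8$, whereas $x\alpha+\alpha^2\le2\alpha\le0.56y$. If $y>1/8$, put $u=2x-1\in(0,3/4)$. The cap in $\varphi$ is then inactive. The series of the binary entropy, together with $\sum_{j\ge1}1/(2j(2j-1))=\ln2$, gives
\[
 x\varphi(x)+y\varphi(y)=\frac1{\ln4}\sum_{j\ge2}\frac{u^2-u^{2j}}{2j(2j-1)}
 \ge\frac{\ln2-1/2}{\ln4}\,u^2(1-u^2)\ge0.06u^2 .
\]
The function $-\varphi$ is concave on $[1/2,1]$. Its tangent at $1/2$ gives $\alpha\le(1/\ln2-1)u/2$, so $\alpha^2\le0.05u^2$.
\end{proof}

\end{document}
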